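# THE RISK OF ISOTONIC REGRESSION AT SINGULAR FUNCTIONS

Claude

*Autonomous unpublished manuscript*

The $\ell_p$ risk of the isotonic least squares estimator is studied for $0<p<3$, equispaced design points and i.i.d. errors with a finite moment of order $\max(p,2)$. For every nonconstant nondecreasing regression function $f$, the upper exponent of the risk is expressed through the $L^q$-spectrum of the measure $df$. For $p<2$, root-$n$ convergence is characterized, with its constant. Exact asymptotics are obtained when $df$ has a positive continuous density with respect to a nonoverlapping self-similar measure. They depend on the errors only through the variance, and may oscillate periodically in $\log n$. In the nonlattice case with normal errors, the sum of squared errors is asymptotically an explicit multiple of the number of steps of the estimator.

*AMS subject classifications.* Primary 62G08, 62G20; secondary 28A80, 60K05.

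*Key words and phrases.* Isotonic regression, singular function, multifractal spectrum, self-similar measure, renewal theorem, degrees of freedom.

**1. Introduction.** This paper determines how fast isotonic least squares converges when the growth of the regression function is not described by its derivative.

Let $f$ be nondecreasing and right-continuous on $[0,1]$, and suppose that we observe
$$y_i\equiv f(t_i)+\varepsilon_i,\qquad t_i\equiv i/n,\quad 1\le i\le n. \tag{1.1}$$
Throughout, $0<p<3$, and the $\varepsilon_i$ are i.i.d. with mean zero, variance $0<\sigma^2<\infty$ and $E|\varepsilon_i|^p<\infty$. The least squares estimator (LSE) $\hat f_n$ minimizes $\sum_i\{y_i-g(t_i)\}^2$ over nondecreasing $g$. Its loss and risk are
$$L_{n,p}\equiv\frac1n\sum_{j=1}^n|\hat f_n(t_j)-f(t_j)|^p,\qquad R_{n,p}(f)\equiv(EL_{n,p})^{1/p}. \tag{1.2}$$

For $p\ge1$, Zhang (2002) proved that the maximum risk over functions of bounded total variation is of order $n^{-1/3}$, and that each fixed $f$ satisfies
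$$\limsup_{n\to\infty}n^{p/3}R^p_{n,p}(f)\le M_p^p\,\sigma^{2p/3}\int_0^1f'(t)^{p/3}\,dt \tag{1.3}$$
for certain constants $M_p$. His Remark 2.2 observes that the right-hand side vanishes when $df$ is singular. We ask what replaces the cube root and the integral in that case.

The exponent is governed by the multifractal structure of $df$. Let $\beta$ be the $L^q$-spectrum of $df$, defined in (2.4). We prove for every nonconstant $f$ that $\limsup\log R^p_{n,p}(f)/\log n=-\zeta$, where either $\zeta=p/2$ or $\zeta$ solves
$$\beta(p-2\zeta)=1-\zeta. \tag{1.4}$$
Conversely, these exponents determine $\beta$ on $(0,1)$. For the Cantor function, with $p_0\equiv2(1-\log2/\log3)\approx0.74$, our results give
$$R^p_{n,p}(f)\asymp\begin{cases}n^{-p/2},&p<p_0,\\ n^{-p/2}\log n,&p=p_0,\\ n^{-\log(3\cdot2^{p-1})/\log12},&p>p_0.\end{cases}$$
When $df=\phi\,d\nu$, with $\phi$ positive and continuous and $\nu$ a nonoverlapping self-similar measure, we obtain asymptotic equalities in all three regimes. In the third regime, under a nonlattice condition, the integral in (1.3) is replaced by $\int\phi^{p-2\zeta}d\pi$. Here $\pi$ is another self-similar measure, in general singular to both $\nu$ and Lebesgue measure. In the lattice case the normalized risk need not converge.

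Earlier exact asymptotics concern smooth or piecewise constant functions. Brunk (1970) found the pointwise limit at a positive derivative. Groeneboom (1985) and Durot (2007) treated global losses for smooth, strictly monotone functions. Flat pieces were studied by Carolan and Dykstra (1999), Fang and Guntuboyina (2019) and Soloff, Guntuboyina and Pitman (2019). For general $f$, upper bounds through piecewise constant approximation were given by Chatterjee, Guntuboyina and Sen (2015), Bellec (2018) and Guntuboyina and Sen (2018). Cator (2011) described the pointwise rate at an arbitrary monotone function, and Shang (2026) gave the order of the expected Euclidean error at each monotone sequence. Our starting point, Theorem 2.1, is a finite-sample moment version of Cator's description, and for $p=2$ it overlaps with Shang's result. The later theorems identify exponents for all $p$, and then constants, which bounds of sharp order cannot provide.

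Two ideas are borrowed from fractal geometry. Equations like (1.4) determine spectral and quantization dimensions; see Kesseböhmer and Niemann (2022) and Kesseböhmer, Niemann and Zhu (2023). Renewal theory on self-similar structures was used by Lalley (1988) and Solomyak and Verbitsky (1995), among others. Equation (1.4) also parallels the critical Besov index for wavelet thresholding in Cohen, DeVore, Kerkyacharian and Picard (2001).

Arbitrary monotone functions are treated in Sections 2 and 3, self-similar ones in Section 4, and the number of steps of the LSE in Section 5. We write $f_j\equiv f(t_j)$, $\hat f_j\equiv\hat f_n(t_j)$, $\Delta_j\equiv\hat f_j-f_j$ and $\lambda\equiv n/\sigma^2$.

**2. Rates of convergence for arbitrary monotone functions.** Let $\mu\equiv df$ and $V\equiv f(1)-f(0)$. Call $h>0$ *admissible* at $t$ if
$$h\ge\min(t,1-t)\qquad\text{or}\qquad\lambda h\{f(t+h)-f(t-h)\}^2\ge1. \tag{2.1}$$
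The admissible $h$ form a half-line, whose left endpoint is denoted by $h_\lambda(t)$. Let $\mathcal D_k$ be the partition of $(0,1]$ into $2^k$ intervals $((i-1)2^{-k},i2^{-k}]$, and set
$$N_k(v)\equiv\#\{I\in\mathcal D_k:\mu(I)\ge v\}.$$

THEOREM 2.1. *For all $n$, $j$ and nondecreasing $f$,*
$$E|\Delta_j|^p\asymp\sigma^p\{1+nh_\lambda(t_j)\}^{-p/2}, \tag{2.2}$$
$$R^p_{n,p}(f)\asymp\sigma^p\sum_{0\le k\le\log_2n}2^{-k}\Big(\frac{2^k}n\Big)^{p/2}\Big\{1+N_k\Big(\sigma\sqrt{2^k/n}\Big)\Big\}. \tag{2.3}$$
*The implied constants depend only on $p$ and the law of $\varepsilon_1/\sigma$.*

For $V>0$, the $L^q$-spectrum of $\mu$ is
$$\beta(q)\equiv\limsup_{k\to\infty}\frac1k\log_2\sum_{I\in\mathcal D_k}\mu(I)^q,\qquad q>0. \tag{2.4}$$
It is convex and nonincreasing, and $0\le\beta(q)\le1-q$ on $(0,1]$. Define
$$q_p\equiv\inf\{q>0:\beta(q)\le1-(p-q)/2\},\qquad\zeta(p)\equiv(p-q_p)/2. \tag{2.5}$$
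The bounds on $\beta$ give $p/3\le\zeta(p)\le\min(p/2,1)$.

THEOREM 2.2. *For every nonconstant nondecreasing $f$,*
$$\limsup_{n\to\infty}\frac{\log R^p_{n,p}(f)}{\log n}=-\zeta(p). \tag{2.6}$$
*If the upper limit in* (2.4) *is a limit for all $0<q<1$, then so is the one in* (2.6).

REMARK 2.1. Given $0<q<1$, put $p\equiv q+2-2\beta(q)$. Then $0<p<3$, $q_p=q$ and $\zeta(p)=1-\beta(q)$. Thus the graph of $\beta$ on $(0,1)$ consists of the points $(p-2\zeta(p),1-\zeta(p))$ with $\zeta(p)<p/2$.

REMARK 2.2. By (2.5), $\zeta(p)>p/3$ iff $\beta(p/3)<1-p/3$. By convexity, this holds iff $\beta(1/2)<1/2$. So the cube-root rate is improved by a power of $n$ either for all $p$ or for none. Singularity alone is not enough: $\mu=\sum_kk^{-2}2^{-k}\sum_{i\le2^k}\delta_{i2^{-k}}$ has $\beta(q)=1-q$ on $(0,1)$.

The case $\zeta(p)=p/2$ can be made precise. The *gaps* of $f$ are the maximal open subintervals of $(0,1)$ on which it is constant. Let $g_1,g_2,\ldots$ be their lengths. For $p<2$ and $Z_0\sim N(0,1)$, set $\kappa_p\equiv E|Z_0|^p/(1-p/2)$.

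THEOREM 2.3. *Let $0<p<2$. If $\sum_ig_i=1$, then*
$$\lim_{n\to\infty}n^{p/2}R^p_{n,p}(f)=\kappa_p\sigma^p\sum_ig_i^{1-p/2}, \tag{2.7}$$
*whether the series converges or not. If $\sum_ig_i<1$, the limit is infinite.*

REMARK 2.3. For constant $f$, (2.7) agrees with the exact formula of Soloff, Guntuboyina and Pitman (2019). Its constant is $(p+2)/4$ times the one printed in (2.11) of Zhang (2002).

**3. Proofs of Theorems 2.1–2.3.** Let $S_k\equiv\varepsilon_1+\cdots+\varepsilon_k$. We use the minimax formula [Robertson, Wright and Dykstra (1988)]
$$\hat f_j=\min_{\ell\ge j}\max_{k\le j}\frac{y_k+\cdots+y_\ell}{\ell-k+1}. \tag{3.1}$$
For $r\in\{2,p\}$, Doob's inequality for the reverse martingale $S_k/k$ and Rosenthal's inequality give $E\sup_{k\ge m}|S_k/k|^r\le C\sigma^rm^{-r/2}$. Hence, as in Zhang (2002), for $k\le j\le\ell$,
$$E(\hat f_j-f_\ell)_+^r\le\frac{C\sigma^r}{(\ell-j+1)^{r/2}},\qquad E(f_k-\hat f_j)_+^r\le\frac{C\sigma^r}{(j-k+1)^{r/2}}. \tag{3.2}$$
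We also use the inequality of Kingman (1962):
$$E\sup_{k\ge0}(\pm S_k-vk)\le\sigma^2/(2v),\qquad v>0. \tag{3.3}$$

PROOF OF THEOREM 2.1. Assume $\sigma=1$ by scaling. Put $x\equiv nh_\lambda(t_j)$, $m\equiv(\lceil x\rceil-1)_+$ and $M\equiv\lfloor x\rfloor+1$. If $m\ge1$, then $m/n$ is not admissible at $t_j$, so that $1\le j\pm m\le n$ and $f_{j+m}-f_{j-m}<m^{-1/2}$. The upper bound in (2.2) follows from (3.2) with $k=j-m$ and $\ell=j+m$.

For the lower bound, put $v\equiv M^{-1/2}/4$. Since $M/n$ is admissible, either $f_i\ge f_j+2v$ for all $j+M<i\le n$, or $f_i\le f_j-2v$ for all $1\le i<j-M$. These statements may hold vacuously. By symmetry, assume the first. For every $\ell\ge j$,
$$\sum_{i=j-m}^\ell(y_i-f_j-v)\ge\sum_{i=j-m}^j\varepsilon_i+\sum_{i=j+1}^\ell(\varepsilon_i+v)-2\sqrt M.$$
By (3.3), the second sum on the right is at least $-4\sqrt M$ for all $\ell$ with probability at least $1/2$. The first sum is independent of it. By the central limit theorem, it exceeds $6\sqrt M$ with probability bounded away from zero once $M\ge M_0$, say. When both events occur, (3.1) gives $\Delta_j\ge v$.

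For $M<M_0$, fix $0<v_0\le M_0^{-1/2}/4$ with $P\{\pm\varepsilon_1\ge v_0\}>0$. Suppose that $\varepsilon_i\ge v_0$ for $j\le i\le j+M$, and that $\sum_{i=j+M+1}^\ell(\varepsilon_i+v_0)\ge0$ for all $\ell$. Then $\Delta_j\ge v_0$ by (3.1). This event has probability bounded away from zero, since a random walk with positive drift stays nonnegative with positive probability. This proves (2.2).

If $h$ is admissible at $t$, then $h+|t-t'|$ is admissible at $t'$. Thus $h_\lambda$ is 1-Lipschitz, and for general $\sigma$, (2.2) yields
$$\frac1nE|\Delta_j|^p\asymp\int_{t_{j-1}}^{t_j}e(t)\,dt,\qquad e(t)\equiv\sigma^p\{1+nh_\lambda(t)\}^{-p/2}. \tag{3.4}$$
Let $a_k$ be the Lebesgue measure of $\{t:h_\lambda(t)\le2^{-k}\}$ and let $v_k\equiv\sigma\sqrt{2^k/n}$. Summing a geometric series at each $t$ gives
$$\int_0^1e\asymp\sum_{0\le k\le\log_2n}a_kv_k^p.$$
The radius $2^{-k}$ is admissible on $(0,2^{-k}]$ and on every $I\in\mathcal D_k$ with $\mu(I)\ge v_k$. Hence $a_k\ge2^{-k}\max\{1,N_k(v_k)\}$.

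Conversely, let $k\ge3$ and $h_\lambda(t)\le2^{-k}$. Then either $t$ is within $2^{1-k}$ of an endpoint of $[0,1]$, or $(t-2^{1-k},t+2^{1-k}]$ has mass at least $v_{k-1}$. In the latter case this interval meets a member of $\mathcal D_{k-3}$ with mass at least $v_{k-1}/2=v_{k-3}$. Hence $a_k\le C2^{-k}\{1+N_{k-3}(v_{k-3})\}$, and (2.3) follows. □

PROOF OF THEOREM 2.2. Constants may now depend on $f$ and $\sigma$. Let $q_p<q<1$, so that $\beta(q)<1-(p-q)/2$. Since $\sum_I\mu(I)^q\ge V^q$, Markov's inequality gives
$$1+N_k(v)\le Cv^{-q}\sum_{I\in\mathcal D_k}\mu(I)^q,\qquad0<v\le\sigma.$$
Apply (2.3) to $xf$ for any $x\ge1$. The result is
$$R^p_{n,p}(xf)\le Cx^qn^{-(p-q)/2}\sum_{k\ge0}2^{-k\{1-(p-q)/2\}}\sum_{I\in\mathcal D_k}\mu(I)^q\le C'x^qn^{-(p-q)/2}. \tag{3.5}$$
Taking $x=1$ and $q\downarrow q_p$ proves the upper bound in (2.6).

If $q_p=0$, the term $k=0$ in (2.3) completes the proof of both assertions. Let $q_p>0$, and suppose that $R^p_{n,p}(f)=O(n^{-(p-q)/2})$ for some $0<q<q_p$. Given $k$ and $v\le\sigma$, take $n=\lceil\sigma^22^k/v^2\rceil$ and keep only the $k$th term of (2.3). This gives
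$$N_k(v)\le Cv^{-q}2^{k\{1-(p-q)/2\}}.$$
For $q<q'<q_p$ we have $\sum_I\mu(I)^{q'}=\int_0^Vq'v^{q'-1}N_k(v)\,dv$. It follows that $\beta(q')\le1-(p-q)/2<1-(p-q')/2$, contrary to (2.5). This proves (2.6).

Finally, suppose that (2.4) is a limit. Choose $0<q<q_p$ at which $\beta$ is differentiable, put $\alpha\equiv-\beta'(q)\ge0$, and let $\eta>0$. The intervals with $\mu(I)<2^{-k(\alpha+\eta)}$ contribute at most
$$2^{k\{\beta(q-\delta)-\delta(\alpha+\eta)+o(1)\}}$$
to $\sum_I\mu(I)^q$. For small $\delta>0$, this is exponentially smaller than the whole sum. The same is true of the intervals with $\mu(I)>2^{-k(\alpha-\eta)}$, by using $q+\delta$. Therefore
$$N_k(2^{-k(\alpha+\eta)})\ge2^{k\{\beta(q)+q(\alpha-\eta)+o(1)\}}.$$
In (2.3), keep the largest $k$ with $v_k\le2^{-k(\alpha+\eta)}$, so that $k\sim\log_2n/(1+2\alpha+2\eta)$. Letting $n\to\infty$ and then $\eta\to0$, we find
$$\liminf_{n\to\infty}\frac{\log R^p_{n,p}(f)}{\log n}\ge\frac{\beta(q)-1-(p-q)\alpha}{1+2\alpha}\ge-\frac{p-q}2.$$
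It remains to let $q\uparrow q_p$. □

PROOF OF THEOREM 2.3. Let $\delta(t)$ be the distance from $t$ to $\operatorname{supp}\mu\cup\{0,1\}$. Then $h_\lambda(t)\downarrow\delta(t)$ as $\lambda\uparrow\infty$. Also, $\int\delta^{-p/2}<\infty$ iff $\sum g_i=1$ and $\sum g_i^{1-p/2}<\infty$. If the integral diverges, (3.4) and Fatou's lemma give an infinite limit.

Otherwise, apply Lemma A.1 to each of the first $m$ gaps. By (3.4), the other design points contribute at most $C\sigma^p\int_B\delta^{-p/2}+o(1)$ to $n^{p/2}R^p_{n,p}(f)$, where $B$ is the complement of those gaps. This integral tends to zero as $m\to\infty$. □

**4. Self-similar regression functions.** Let $b\ge2$ and let $T_i(t)\equiv a_i+r_it$, $1\le i\le b$, with $r_i>0$. Assume the nonoverlap condition
$$T_1(0)=0,\qquad T_b(1)=1,\qquad\gamma_i\equiv T_{i+1}(0)-T_i(1)\ge0\quad(i<b).$$
Given positive weights $\nu_i$ with sum one, let $\nu$ be the probability measure satisfying $\nu=\sum_i\nu_i\,\nu\circ T_i^{-1}$. Its distribution function $F$ is continuous. Let $d$ solve $\sum_ir_i^d=1$, and put
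$$\rho_i\equiv r_i\nu_i^2.$$
We speak of the *lattice case* if the $\log\rho_i$ generate a discrete group $\tau\mathbb Z$.

Let $\zeta$ be the unique solution of $\sum_ir_i\nu_i^p\rho_i^{-\zeta}=1$. The left-hand side increases with $\zeta$. It equals $\sum\nu_i^{p-2}>1$ at $\zeta=1$, and $\sum r_i^{1-p/2}$ at $\zeta=p/2$. Thus $0<\zeta<\min(1,p/2)$ when $p>2(1-d)$. Let $\pi$ be the self-similar measure with the maps $T_i$ and the weights
$$\pi_i\equiv r_i\nu_i^p\rho_i^{-\zeta}. \tag{4.1}$$

THEOREM 4.1. *Suppose that $df=\phi\,d\nu$, with $\phi$ positive and continuous on $[0,1]$.*

(i) *If $p>2(1-d)$, there is a positive continuous function $\Phi$, depending only on $p$ and the pairs $(T_i,\nu_i)$, such that*
$$E\left|\Big(\frac n{\sigma^2}\Big)^\zeta L_{n,p}-\int\phi^{p-2\zeta}\,\Phi\Big(\log\frac{n\phi^2}{\sigma^2}\Big)d\pi\right|\to0. \tag{4.2}$$
*The function $\Phi$ has period $\tau$ in the lattice case, and is constant otherwise.*

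(ii) *If $p=2(1-d)$, then*
$$R^p_{n,p}(f)\sim\frac{\kappa_p\sigma^p\sum_i\gamma_i^d}{\sum_ir_i^d\log(1/\rho_i)}\,\frac{\log n}{n^{p/2}}.$$

(iii) *If $p<2(1-d)$, then*
$$R^p_{n,p}(f)\sim\frac{\kappa_p\sigma^p\sum_i\gamma_i^{1-p/2}}{1-\sum_ir_i^{1-p/2}}\,n^{-p/2}.$$

REMARK 4.1. If $\nu_i=r_i$ for all $i$, then $\nu$ and $\pi$ are Lebesgue measure and $\zeta=p/3$, so that (4.2) has the classical form. Unless $\nu_i=r_i^d$ for all $i$, the weights $(\pi_i)$ in (i) differ from both $(\nu_i)$ and $(r_i)$. The constant in (4.2) is then an integral over a set which carries neither the design nor the growth of $f$.

In regime (i), knowledge of $\nu$ does not improve the rate.

COROLLARY 4.1. *Let the errors be normal and $p>2(1-d)$. Over the class $\{f:\frac12d\nu\le df\le d\nu\}$, both the minimax value of $EL_{n,p}$ and its maximum for the LSE are of order $n^{-\zeta}$.*

For a word $u=i_1\cdots i_m$, let $T_u\equiv T_{i_1}\circ\cdots\circ T_{i_m}$ and $I_u\equiv T_u[0,1]$. Let $r_u,\nu_u,\rho_u,\pi_u$ be the corresponding products, and let $\rho_*\equiv\min_i\rho_i$. For $\lambda>K$, let $\Lambda\equiv\Lambda(\lambda,K)$ be the set of words $w$ such that $x_w\equiv\lambda\rho_w\le K$ while no proper prefix of $w$ has this property. Then
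$$K\rho_*<x_w\le K,\qquad\sum_{w\in\Lambda}\pi_w=1,\qquad r_w\nu_w^p=\lambda^{-\zeta}\pi_wx_w^\zeta. \tag{4.3}$$
For fixed $K$, the shortest word in $\Lambda$ has length tending to infinity with $n$. Hence $\max_w\pi_w\to0$, and $nr_w=\sigma^2x_w/\nu_w^2\to\infty$ uniformly in $w$.

PROOF OF THEOREM 4.1. Rescaling the data, we assume $\phi\le1$. All estimates below are uniform for $\sigma$ in compact subsets of $(0,\infty)$, the law of $\varepsilon_1/\sigma$ being fixed.

(i) Fix $\zeta<\theta<\min(1,p/2)$, an integer $k\ge2$ and a large $K$. Let $J\equiv[\alpha,\alpha']$ be the closed interval between $I_{1^k}$ and $I_{b^k}$, where $i^k$ is the word made of $k$ letters $i$. Note that $F(\alpha)>0$ and $F(\alpha')<1$. For $w\in\Lambda$, define
$$\mathcal I_w\equiv\{j:t_j\in T_w(0,1]\},\qquad\mathcal J_w\equiv\{j:(t_{j-1},t_j]\cap T_w(J)\ne\varnothing\}.$$
The $\mathcal I_w$ are disjoint, and $\mathcal J_w\subset\mathcal I_w$ for large $n$. We show that the loss is essentially carried by the sets $\mathcal J_w$, and that their contributions can be replaced by independent ones.

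*Step 1. Points outside the $\mathcal J_w$.* Let $B_*$ and $B_u$ be the sets in Lemma A.2. The function $\omega_p$ of that lemma satisfies $\omega_p(x)\le Cx^{-\theta}$, so that
$$\int_{B_u}e\le C\lambda^{-\zeta}\pi_u(\lambda\rho_u)^{\zeta-\theta}.$$
Along any infinite word, $\lambda\rho_u$ decreases at least geometrically. Averaging over an infinite word with i.i.d. letters of law $(\pi_i)$ therefore gives, for each word $v$ and each $L>0$,
$$\sum_{u\text{ extends }v,\ \lambda\rho_u\ge L}\ \int_{B_u}e\le C\pi_v\lambda^{-\zeta}L^{\zeta-\theta}. \tag{4.4}$$
Taking $v$ empty and $L=2$, we obtain, for all $n$, $\sigma$ and $df\le d\nu$,
$$R^p_{n,p}(f)\le C\lambda^{-\zeta}+C\sigma^p\int_0^1(1+nt)^{-p/2}dt. \tag{4.5}$$
The last term is $O(n^{-\theta})$.

Suppose that $t\in B_u$ lies in no $T_w(J)$. If $\lambda\rho_u\le K\rho_*^{k+1}$, then $u$ extends some $w\in\Lambda$ by at least $k$ letters. Since $t\in I_u$, it must extend $w1^k$ or $wb^k$. Thus (3.4) and (4.4) give
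$$\frac{\lambda^\zeta}n\sum_{j\notin\cup\mathcal J_w}E|\Delta_j|^p\le C(\pi_1^k+\pi_b^k)+C_kK^{\zeta-\theta}+o(1), \tag{4.6}$$
where $C$ does not depend on $k$ or $K$, and $C_k$ does not depend on $K$.

*Step 2. Decoupling.* Fix $w\in\Lambda$. Let $A\equiv f(T_w0)$, $m\equiv f(T_w1)-A$ and $\phi_w\equiv m/\nu_w$. By the uniform continuity of $\phi$,
$$\{f(T_ws)-A\}/m\to F(s)\quad\text{uniformly in }s\text{ and }w. \tag{4.7}$$
Let $\check f$ be the LSE computed from $\{y_j:j\in\mathcal I_w\}$ alone and then truncated to $[A,A+m]$. Set
$$U_w\equiv\frac1n\sum_{j\in\mathcal J_w}|\check f_j-f_j|^p.$$
The $U_w$ are independent, and $0\le U_w\le2r_wm^p$.

Choose $\delta>0$ with $4\delta<\min\{F(\alpha),1-F(\alpha')\}$. Choose $0<\eta<\min(\alpha,1-\alpha')$ such that $F$ increases by less than $\delta$ on intervals of length $\eta$. Let $j_0$ and $j_3$ be the indices immediately before and after $\mathcal I_w$, and let $j_1$ and $j_2$ be the first and last indices of $\mathcal J_w$. Consider the event
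$$\Omega_w\equiv\{\hat f_{j_0}<A+2\delta m<\hat f_{j_1},\quad\hat f_{j_2}<A+(1-2\delta)m<\hat f_{j_3}\},$$
with $\hat f_0\equiv-\infty$ and $\hat f_{n+1}\equiv\infty$. Apply (3.2) with $r=2$ and windows of $\lfloor\eta nr_w\rfloor$ points to each of the four inequalities. By (4.7),
$$P(\Omega_w^c)\le C_k\sigma^2/(nr_wm^2)\le C_k/x_w.$$

On $\Omega_w$, the cumulative sum diagram touches its greatest convex minorant at some index in $[j_0,j_1)$ and at some index in $[j_2,j_3)$. Between these two indices, the minorant is unchanged when the diagram is restricted to $[j_0,j_3)$. The truncation is inactive on $\mathcal J_w$. Hence $\check f=\hat f$ on $\mathcal J_w$.

On $\Omega_w^c$ we use, for $j\in\mathcal J_w$,
$$|\Delta_j|\le m+X,\qquad X\equiv(\hat f_{j_2}-A-m)_++(A-\hat f_{j_1})_+.$$
By (3.2), $EX^p\le C_k\sigma^p(nr_w)^{-p/2}\le C_km^px_w^{-p/2}$. Consequently, by (4.3),
$$E\Big|\frac1n\sum_{j\in\mathcal J_w}|\Delta_j|^p-U_w\Big|\le C_kr_w\nu_w^p(x_w^{-1}+x_w^{-p/2})\le C_k\lambda^{-\zeta}\pi_wK^{\zeta-\theta}. \tag{4.8}$$

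*Step 3. The invariance principle.* For $Y\in C[0,1]$, let $\mathbb SY$ be the slope of its greatest convex minorant, truncated to $[0,1]$. Put $H(Y)\equiv\int_J|\mathbb SY-F|^p$. Uniform convergence of $Y$ implies almost everywhere convergence of $\mathbb SY$, so $H$ is bounded and continuous. For a Brownian motion $W$, define the continuous function
$$\psi_k(x)\equiv x^\zeta\,EH\Big(\int_0^\cdot F(s)\,ds+x^{-1/2}W\Big),\qquad x>0.$$
Consider the partial sums of $(y_j-A)/(nr_wm)$ over $\mathcal I_w$, interpolated and rescaled to $[0,1]$. Along any sequence with $\phi_w^2x_w\to x$, they converge in distribution to $\int_0^\cdot F+x^{-1/2}W$, by (4.7) and Donsker's theorem. The numbers $\phi_w^2x_w$ stay in a compact subset of $(0,\infty)$. Hence, uniformly in $w$,
$$\lambda^\zeta EU_w=\pi_w\{\phi_w^{p-2\zeta}\psi_k(\phi_w^2x_w)+o(1)\}.$$
Moreover, $\operatorname{Var}(\lambda^\zeta\sum_wU_w)\le4K^{2\zeta}\max_w\pi_w\to0$. With (4.6) and (4.8), this yields
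$$\limsup_{n\to\infty}E\Big|\lambda^\zeta L_{n,p}-\sum_{w\in\Lambda}\pi_w\phi_w^{p-2\zeta}\psi_k(\phi_w^2x_w)\Big|\le\epsilon_{k,K}, \tag{4.9}$$
where $\epsilon_{k,K}\equiv C(\pi_1^k+\pi_b^k)+C_kK^{\zeta-\theta}$. This tends to zero as $K\to\infty$ and then $k\to\infty$.

*Step 4. Renewal.* First let $\phi\equiv1$. Let $\xi$ equal $\log(1/\rho_i)$ with probability $\pi_i$. Under the weights $\pi_w$, the variable $\log(K/x_w)$ is the overshoot at level $\log(\lambda/K)$ of a random walk with steps distributed as $\xi$. By the renewal theorem [Feller (1971), Chapter XI],
$$\sum_{w\in\Lambda}\pi_w\psi_k(x_w)=\Phi_{k,K}(\log\lambda)+o(1),\qquad\lambda\to\infty. \tag{4.10}$$
In the nonlattice case $\Phi_{k,K}$ is the constant
$$\frac1{E\xi}\int_0^\infty P\{\xi>y\}\,\psi_k(Ke^{-y})\,dy.$$
In the lattice case, $\Phi_{k,K}(z)$ is obtained by replacing the integral by $\tau$ times the sum over all $y\ge0$ in $\log K-z+\tau\mathbb Z$. It is then $\tau$-periodic, and continuous outside $\log K+\tau\mathbb Z$.

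Every large real $\lambda$ equals $n/\sigma^2$ for some $n$ and some $\sigma^2\in[1,2]$. So (4.9) and (4.10) give
$$\sup_z|\Phi_{k,K}(z)-\Phi_{k',K'}(z)|\le\epsilon_{k,K}+\epsilon_{k',K'}.$$
Hence there is a function $\Phi$, constant or $\tau$-periodic, with $\sup|\Phi_{k,K}-\Phi|\le\epsilon_{k,K}$. It is continuous at each $z$, since $K$ can be chosen with $z\notin\log K+\tau\mathbb Z$. It does not depend on the error law, since the $\Phi_{k,K}$ do not. This proves (4.2) for $\phi\equiv1$.

To see that $\Phi>0$, take $w\in\Lambda(\lambda,1/\rho_*)$. Then $r_w$ is admissible on all of $I_w$. By (3.4) and (4.3), $R^p_{n,p}(F)\ge c\sum_wr_w\nu_w^p\ge c\lambda^{-\zeta}$.

For general $\phi$, group the words of $\Lambda$ according to their prefixes $v$ of a fixed length $l$, and put $c_v\equiv\phi(T_v0)$. Replacing $\phi_w$ by $c_v$ changes the sum in (4.9) by an amount which tends to zero as $l\to\infty$, uniformly in large $n$. The words $w'$ with $vw'\in\Lambda$ form the set $\Lambda(c_v^2\lambda\rho_v,c_v^2K)$. By (4.10) and periodicity, the sum therefore becomes
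$$\sum_v\pi_vc_v^{p-2\zeta}\,\Phi_{k,c_v^2K}\big(\log(c_v^2\lambda)\big)+o(1).$$
Each $\Phi_{k,c_v^2K}$ is uniformly within $\epsilon_{k,c_v^2K}$ of the uniformly continuous function $\Phi$. Letting $l$, $K$ and $k$ tend to infinity, in this order, proves (4.2).

(ii) Here $1-p/2=d$. The interval $[0,1]$ is the union of the $I_w$, $w\in\Lambda$, and of the gaps between consecutive intervals $I_{ui}$ for the words $u$ with $\lambda\rho_u>K$.

On $I_w$ we have $h_\lambda(t)\ge\min\{\operatorname{dist}(t,\partial I_w),r_w/K\}$. By (2.2), the design points in these intervals contribute at most $C_Kn^{-p/2}\sum_wr_w^d=C_Kn^{-p/2}$ to $R^p_{n,p}(f)$.

A gap belonging to $u$ has length $g=r_u\gamma_i$. Since $0$ and $1$ lie in the support of $\nu$, the function $f$ changes by at least $c_\eta\nu_u$ within distance $\eta g$ on each side of this gap, where $c_\eta>0$. Also $ng\nu_u^2\ge cK$. Thus Lemma A.1 applies to every sequence of such gaps with $K\to\infty$. Given $\epsilon>0$, we can therefore fix $K$ so that each gap contributes $\kappa_p\sigma^pn^{-p/2}(r_u\gamma_i)^d$ up to a factor between $1-\epsilon$ and $1+\epsilon$. Finally, the elementary renewal theorem gives
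$$\sum_{u:\lambda\rho_u>K}r_u^d\sim\frac{\log n}{\sum_ir_i^d\log(1/\rho_i)}.$$

(iii) The gaps have lengths $r_u\gamma_i$ and total length one. Apply Theorem 2.3 and sum the geometric series. □

PROOF OF COROLLARY 4.1. The upper bound is (4.5). For the lower bound, put $\chi\equiv\frac14\min(F,1-F)$ on $[0,1]$ and $\chi\equiv0$ elsewhere. The functions
$$\tfrac34F+\sum_{w\in\Lambda(\lambda,1)}s_w\nu_w\,\chi\circ T_w^{-1},\qquad s_w\in\{0,1\},$$
belong to the class. Changing one $s_w$ produces a Kullback–Leibler divergence of at most $(nr_w+1)\nu_w^2/(32\sigma^2)\le1/16$. It changes the function only on $I_w$, by at least $cr_w\nu_w^p$ in the loss (1.2). Assouad's lemma and (4.3) give the lower bound $c\sum_wr_w\nu_w^p\asymp n^{-\zeta}$. □

EXAMPLE 4.1 (Oscillation). Let $p=2$, $\sigma=1$, $f=F$, $\nu_i=1/b$ and $r_i=b^{-2}$, with equal gaps $\gamma_i$. Then $\rho_i=b^{-4}$ and $\zeta=3/4$. In this example $c$ and $C$ do not depend on $b$.

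For $n=b^{4k}$, Lemma A.2 gives
$$nR^2_{n,2}(f)\le C\log n+Cb\sum_{j<k}b^j\{1+4(k-j)\log b\},$$
so that $\Phi(0)\le C\log b$. For $n=b^{4k+3}$ and a word $u$ of length $k$, each $t\in I_u$ has a whole interval $I_{ui}$ within distance $2r_u/b$, and this radius is admissible. By (3.4), $nR^2_{n,2}(f)\ge cb^{k+1}$, so that $\Phi(3\log b)\ge cb^{1/4}$.

Hence $n^{3/4}R^2_{n,2}(f)$ has no limit when $b$ is large. We have no closed form for $\Phi$ in the singular case, and we do not know whether it is nonconstant for the ternary Cantor function.

**5. The number of steps of the LSE.** In this section the errors are normal and $p=2$. Let $D_n$ be the number of distinct values among the $\hat f_j$, and set $\mathcal E_n(f)\equiv nR^2_{n,2}(f)$. Meyer and Woodroofe (2000) proved that $\mathcal E_n(f)\le\sigma^2ED_n$. For the number of steps in the smooth case, see Groeneboom (2011). We show that the fitted staircase reveals the exponent, and we find the exact ratio in the Meyer–Woodroofe inequality for the nonlattice functions of Section 4.

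THEOREM 5.1. *Let the errors be $N(0,\sigma^2)$.*

(i) *For every nondecreasing $f$, $\operatorname{Var}(D_n)\le12ED_n$ and*
$$2\sigma^2ED_n=\mathcal E_n(f)+\int_1^\infty\mathcal E_n(xf)\,\frac{dx}{x^2}. \tag{5.1}$$

(ii) *If $f$ is nonconstant and* (2.4) *is a limit for $0<q<1$, then $\log D_n/\log n\to1-\zeta(2)$ in probability.*

(iii) *Let $f$ be as in Theorem* 4.1, *in the nonlattice case, and let $s$ solve $\sum_i\rho_i^s=1$. Then*
$$\frac1{\sigma^2D_n}\sum_{j=1}^n\{\hat f_n(t_j)-f(t_j)\}^2\to\frac{1-2s}{1-s}\quad\text{in probability.} \tag{5.2}$$

EXAMPLE 5.1. Take $b=2$, $(\nu_1,\nu_2)=(1/3,2/3)$ and $r_i=\nu_i^2$. This is a nonlattice case with $d=1/2$ and $s=1/4$. The $\ell_1$ risk is asymptotic to $c\sigma n^{-1/2}\log n$ with $c\approx0.418$. The mean squared error is asymptotic to a constant times $n^{-3/4}$, and the limit in (5.2) is $2/3$. For linear $f$, by comparison, $s=1/3$ and the limit is $1/2$.

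PROOF OF THEOREM 5.1. (i) Let $\Pi$ be the projection onto the cone of nondecreasing vectors, and let $\mathbf f\equiv(f_j)$. For $x\ge1$, put $y\equiv x\mathbf f+\varepsilon$, $\Delta(x)\equiv\Pi y-x\mathbf f$ and
$$u(x)\equiv\|\varepsilon\|^2-\|y-\Pi y\|^2=2\langle\varepsilon,\Delta(x)\rangle-\|\Delta(x)\|^2.$$
Then $0\le u\le\|\varepsilon\|^2$ and $u'(x)=-2\langle y-\Pi y,\mathbf f\rangle$. Since $\langle y-\Pi y,\Pi y\rangle=0$,
$$xu'(x)=2\langle\varepsilon-\Delta(x),\Delta(x)\rangle=u(x)-\|\Delta(x)\|^2.$$
Thus $(u/x)'=-\|\Delta(x)\|^2/x^2$. Writing $\Delta\equiv\Delta(1)$ and integrating,
$$2\langle\varepsilon,\Delta\rangle=\|\Delta\|^2+\int_1^\infty\|\Delta(x)\|^2x^{-2}dx.$$
Almost everywhere, the Jacobian of $\Delta$ in $\varepsilon$ is the projection $P$ which averages over the blocks of $\hat f_n$, and $P$ has rank $D_n$. Stein's identity gives $E\langle\varepsilon,\Delta\rangle=\sigma^2ED_n$, as in Meyer and Woodroofe (2000). This proves (5.1).

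The second-order Stein formula for Lipschitz maps [Bellec and Zhang (2021)] gives
$$E\{\langle\varepsilon,\Delta\rangle-\sigma^2D_n\}^2=\sigma^2E\|\Delta\|^2+\sigma^4E\operatorname{tr}P^2\le2\sigma^4ED_n.$$
The gradient of $\langle\varepsilon,\Delta\rangle$ is $\Delta+P\varepsilon=\Delta+P\Delta$. By the Gaussian Poincaré inequality, $\operatorname{Var}\langle\varepsilon,\Delta\rangle\le4\sigma^2\mathcal E_n(f)\le4\sigma^4ED_n$. The variance bound follows, since $(2+\sqrt2)^2<12$.

(ii) By (2.3), $\sigma^2ED_n\ge\mathcal E_n(f)\to\infty$. So (i) gives $D_n/ED_n\to1$ in probability. By (3.5) and (5.1), $ED_n=O(n^{q/2})$ for every $q_2<q<1$. Since $q_2/2=1-\zeta(2)$, Theorem 2.2 supplies the matching lower bound.

(iii) Theorem 4.1(i) applies with $p=2$ and $\zeta=1-s$. We have $s>0$, and $s\le1/3$ by Theorem 2.2. By (4.2), $\mathcal E_n(f)\asymp n^s$ and $\mathcal E_n(xf)/\mathcal E_n(f)\to x^{2s}$ for each $x$. Applying (4.5) with $\sigma/x$ in place of $\sigma$ gives $\mathcal E_n(xf)\le C\{x^{2s}n^s+\log(1+n)\}$. Dominated convergence in (5.1) now yields
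$$\frac{2\sigma^2ED_n}{\mathcal E_n(f)}\to1+\frac1{1-2s}.$$
Finally, $nL_{n,2}/\mathcal E_n(f)\to1$ by (4.2) and $D_n/ED_n\to1$ by (i), both in probability. □

## APPENDIX

Two lemmas used above are proved here.

LEMMA A.1. *Let $0<p<2$ and fix the error law. Consider a sequence of sample sizes $n$, nondecreasing functions $f$, and intervals $(a,a+g)\subset(0,1)$ on which $f$ equals a constant $c$. Put $f\equiv-\infty$ to the left of $0$ and $f\equiv\infty$ to the right of $1$. Suppose that $ng\to\infty$ and that, for each $\eta>0$,*
$$\sqrt{ng}\,\min\{f(a+g+\eta g)-c,\ c-f(a-\eta g)\}\to\infty.$$
*Then*
$$\frac1n\sum_{a<t_j<a+g}E|\Delta_j|^p\sim\kappa_p\sigma^pn^{-p/2}g^{1-p/2}.$$

PROOF. Assume $\sigma=1$. Let $(t_j-a)/g\to u\in(0,1)$, fix a real $x$, and put
$$Z(m)\equiv(ng)^{-1/2}\sum_{i\le m}\{y_i-c-x(ng)^{-1/2}\}.$$
By (3.1), $\sqrt{ng}\,\Delta_j>x$ iff $\min_{m\ge j}Z(m)>\min_{m<j}Z(m)$. On the indices in $(a,a+g)$, the increments of $Z$ converge after rescaling to those of $W(s)-xs$, $0\le s\le1$.

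Let $m'$ be the last of these indices, and fix $\eta,L>0$. We have $f_i\ge c$ for $i>m'$. Eventually, $f_i-c\ge(x+L)(ng)^{-1/2}$ whenever $t_i\ge a+g+\eta g$. Doob's inequality up to that point, and (3.3) beyond it, give
$$E\max_{m\ge m'}\{Z(m')-Z(m)\}\le2\sqrt\eta+|x|\eta+1/(2L)+o(1).$$
So the indices to the right of the interval change the minimum by $o_P(1)$. The same holds on the left. Since ties have probability zero in the limit,
$$P\{\sqrt{ng}\,\Delta_j>x\}\to P\Big\{\min_{u\le s\le1}(W(s)-xs)>\min_{0\le s\le u}(W(s)-xs)\Big\}.$$

By (3.2), $E\Delta_j^2\le C/\{1+n\operatorname{dist}(t_j,\{a,a+g\})\}$. As $p<2$, the $p$th moments of $\sqrt{ng}\,\Delta_j$ converge, and they are dominated by a multiple of the integrable function $\min(u,1-u)^{-p/2}$. Hence the sum in the lemma, divided by $n^{-p/2}g^{1-p/2}$, has a limit which does not depend on the sequence.

To identify it, take $f$ constant on $[0,1]$. Soloff, Guntuboyina and Pitman (2019) showed that then $\sum_{j\le n}E|\Delta_j|^p=\sum_{k\le n}E|S_k/k|^p$. The right-hand side is asymptotic to $\kappa_pn^{1-p/2}$. □

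LEMMA A.2. *In the setting of Section* 4, *suppose that $df\le d\nu$, and let $e$ be as in* (3.4). *Then $(0,1)$ can be partitioned into a set $B_*$ and sets $B_u\subset I_u$, indexed by the words with $\lambda\rho_u\ge2$, such that*
$$\int_{B_*}e\le C\sigma^p\int_0^1(1+nt)^{-p/2}dt,\qquad\int_{B_u}e\le Cb\,r_u\nu_u^p\,\omega_p(\lambda\rho_u).$$
*Here $\omega_p(x)\equiv\int_0^1\min\{1,(xs)^{-p/2}\}\,ds$, and $C$ depends on $p$ only. In particular, $\omega_2(x)=(1+\log x)/x$ for $x\ge1$.*

PROOF. Write $h\equiv h_\lambda(t)$, which is positive for $0<t<1$. Let $B_*\equiv\{t:2h\ge\min(t,1-t)\}$. The first bound is immediate.

For $t\notin B_*$, let $u$ be the longest word with $[t-2h,t+2h]\subset I_u$, and assign $t$ to $B_u$. The radius $2h$ is admissible and smaller than $\min(t,1-t)$. So the second condition in (2.1) holds, and $2\lambda h\nu_u^2\ge1$. As $r_u\ge4h$, this gives $\lambda\rho_u\ge2$.

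The interval $[t-2h,t+2h]$ has positive $\nu$-mass, so it meets some $I_{ui}$. It is not contained in $I_{ui}$, by the choice of $u$. Hence the distance $z$ from $t$ to the at most $2b$ endpoints of $I_{u1},\ldots,I_{ub}$ satisfies $z\le2h$. It follows that
$$e(t)\le(\lambda h)^{-p/2}\le2^{p/2}\min\{\nu_u^p,(\lambda z)^{-p/2}\}.$$
Integrating over $0\le z\le r_u$ on both sides of each endpoint proves the second bound. □
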